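# Sharp Convergence Conditions for the Dai–Liao Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai and Liao proved that their truncated conjugate gradient method with the strong Wolfe line search gives $\liminf\|g_k\|=0$ if the level set is bounded, the gradient is Lipschitz continuous, and the sufficient descent condition holds. We reach the same conclusion for every continuously differentiable function with a bounded level set, assuming only that the directions are downhill. We also determine how far the Dai–Liao parameter $t_k$ may vary in this setting. A prescribed sequence $t_k\ge0$ guarantees convergence if and only if it is bounded. Under sufficient descent the ordinary Wolfe conditions are enough, and a nondecreasing sequence guarantees convergence if and only if $\sum 1/(1+t_k)=\infty$. With only descent and the ordinary Wolfe conditions, no sequence guarantees convergence in three or more variables.

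**Key Words.** Unconstrained optimization, Dai–Liao method, Descent condition, Wolfe line search, Global convergence.

**AMS Classification.** 65K05, 90C30.

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

where $f$ is continuously differentiable. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. A conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.2}$$

The step-length $\alpha_k>0$ is usually required to satisfy the Wolfe conditions

$$f_{k+1}-f_k\le\delta\alpha_kg_k^Td_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k, \tag{1.3}$$

with $0<\delta<\sigma<1$. One may add the upper bound

$$g_{k+1}^Td_k\le-\bar\sigma g_k^Td_k, \tag{1.4}$$

where $\bar\sigma\ge\sigma$ is a constant. The case $\bar\sigma=\sigma$ gives the strong Wolfe conditions. The *descent condition* is $g_k^Td_k<0$ for all $k$. The *sufficient descent condition* is that, for some $c>0$,

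$$g_k^Td_k\le-c\|g_k\|^2\quad\text{for all }k. \tag{1.5}$$

Put $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $z_+=\max\{z,0\}$. In [6], Dai and Liao introduce the formulae

$$\beta_k^{\rm DL}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}-t_k\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}},\qquad
\beta_k^{\rm DL+}=\left(\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}\right)_+-t_k\frac{g_k^Ts_{k-1}}{d_{k-1}^Ty_{k-1}}, \tag{1.6}$$

with a constant $t_k=t\ge0$. Powell's example [12] shows that the DL method can fail for nonconvex functions. The main theorem of [6], Theorem 3.6, states that the DL+ method gives

$$\liminf_{k\to\infty}\|g_k\|=0 \tag{1.7}$$

if the level set is bounded, $\nabla f$ is Lipschitz continuous near it, and the strong Wolfe conditions and (1.5) hold. The method does not itself ensure (1.5). The implementation in [6, Section 4] restarts only when a direction is uphill, so the theorem does not guarantee its convergence.

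In [8], Gilbert and Nocedal develop the technique on which that theorem rests. They treat the nonnegative Polak–Ribière and Hestenes–Stiefel methods under (1.5), by means of their Property (∗). In [4], Dai, Han, Liu, Sun, Yin and Yuan show that descent can replace (1.5) for nonnegative methods of Polak–Ribière type with the strong Wolfe line search. This does not carry over directly to DL+, because $\beta_k^{\rm DL+}$ can be negative, and because the verification of Property (∗) in [6] uses (1.5) to bound $d_{k-1}^Ty_{k-1}$ from below.

Later work concentrates on choosing $t_k$; see the survey [1]. Hager and Zhang [9] and Dai and Kou [5] use particular parameters, and different truncations, for which (1.5) is automatic. Babaie-Kafaki and Ghanbari [2] propose

$$t_k=\frac{\|y_{k-1}\|}{\|s_{k-1}\|}\qquad\text{and}\qquad t_k=\frac{\|y_{k-1}\|}{\|s_{k-1}\|}+\frac{s_{k-1}^Ty_{k-1}}{\|s_{k-1}\|^2}. \tag{1.8}$$

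Sufficient descent and a Lipschitz gradient remain the standard basis of the analysis, including in the recent paper [3].

Our main result, Theorem 3.5, removes both of these hypotheses from the theorem of Dai and Liao. It proves (1.7) for DL+ from a bounded level set, descent, (1.3)–(1.4), and boundedness of $t_k\|s_{k-1}\|$. If (1.5) is retained, Theorem 3.7 dispenses with (1.4) and Lipschitz continuity, and allows parameters as large as $k\log k$. We also extend the result of [6] for uniformly convex functions to all continuously differentiable convex functions with a bounded level set.

The next section rewrites the method in terms of unit directions. Section 3 contains the convergence theorems. Section 4 gives counterexamples, which lead to the necessary and sufficient conditions in Table 4.1.

## 2. The Dai–Liao Formula in Terms of Unit Directions

The analyses in [6] and [8] control $\beta_k$ and $\|d_k\|$. We follow instead the slope of $f$ along the unit search direction. Suppose that descent and (1.3) hold, and define

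$$u_k=\frac{d_k}{\|d_k\|},\quad \ell_k=\|s_k\|,\quad p_k=-g_k^Tu_k,\quad a_k=g_k^Tu_{k-1},\quad \rho_k=\frac{a_k}{a_k+p_{k-1}},\quad b_k=\beta_k\|d_{k-1}\|.$$

The $k$th step thus begins with slope $-p_k<0$ and ends with slope $a_{k+1}$. From (1.2),

$$d_k=-g_k+b_ku_{k-1},\qquad p_k\|d_k\|=\|g_k\|^2-a_kb_k. \tag{2.1}$$

The Wolfe conditions become

$$f_k-f_{k+1}\ge\delta p_k\ell_k,\qquad a_{k+1}\ge-\sigma p_k. \tag{2.2}$$

With $\kappa=1/(1-\sigma)$, they imply

$$\|y_{k-1}\|\ge u_{k-1}^Ty_{k-1}=a_k+p_{k-1}\ge p_{k-1}/\kappa,\qquad |\rho_k|\le\kappa. \tag{2.3}$$

That $\rho_k$ is bounded without (1.4) is also used in [9]. The DL+ formula reads

$$b_k=\frac{(g_k^Ty_{k-1})_+}{a_k+p_{k-1}}-t_k\ell_{k-1}\rho_k, \tag{2.4}$$

and the DL formula is the same without the positive part. Neither involves $\|d_{k-1}\|$.

Parts (i) and (ii) of the following lemma are the geometric estimates of [8] and [6].

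**Lemma 2.1.**

(i) $\|u_k-u_{k-1}\|\le2\big(\|g_k\|+(-b_k)_+\big)/\|d_k\|$.

(ii) *If $\sum_{i=j+1}^k\|u_i-u_{i-1}\|\le\frac12$, then $\sum_{i=j}^k\ell_i\le2\|x_{k+1}-x_j\|$.*

(iii) *Suppose that $p_{k-1}>0$, $a_k=0$, $\|g_k\|>\|g_{k-1}\|$, and $b_k$ is given by (2.4). Then the angle $\vartheta$ between $u_k$ and $u_{k-1}$ is acute, and*

$$\vartheta\le\frac{p_{k-1}}{\|g_k\|-\|g_{k-1}\|},\qquad 0<p_k\le\|g_k\|\vartheta .$$

*Proof.* (i) Write $d_k=v+(b_k)_+u_{k-1}$, where $\|v\|\le\|g_k\|+(-b_k)_+$. Then $|(b_k)_+-\|d_k\||\le\|v\|$, and

$$\|d_k\|(u_k-u_{k-1})=v+\big((b_k)_+-\|d_k\|\big)u_{k-1}.$$

(ii) We have $u_j^Tu_i\ge\frac12$ for $j\le i\le k$. Take the inner product of $u_j$ with $x_{k+1}-x_j=\sum_{i=j}^k\ell_iu_i$.

(iii) Here $b_k\ge\|g_k\|(\|g_k\|-\|g_{k-1}\|)/p_{k-1}>0$. Since $g_k\perp u_{k-1}$, we have $\tan\vartheta=\|g_k\|/b_k$ and $p_k=\|g_k\|\sin\vartheta$. $\square$

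## 3. Convergence Analysis

In this section we consider infinite runs of (1.2) that satisfy descent and (1.3). In particular $g_k\ne0$ for all $k$. The parameters $t_k\ge0$ may depend on the run. **Restarts are allowed:** at any iteration, $\beta_k$ may be replaced by zero. We put

$$T_k=1+\max_{2\le j\le k}t_j .$$

**Assumption 3.1.** *The function $f$ is continuously differentiable, and $\mathcal L=\{x: f(x)\le f(x_1)\}$ is bounded.*

The iterates lie in the compact set $\mathcal L$, on which $\nabla f$ is uniformly continuous. Let $D$ be the diameter of $\mathcal L$ and let $\Gamma=\max_{\mathcal L}\|\nabla f\|$. By (2.3), both methods satisfy

$$|b_k|\le\kappa\Gamma\frac{\|y_{k-1}\|}{p_{k-1}}+\kappa t_k\ell_{k-1}. \tag{3.1}$$

If (1.7) fails, there is $\gamma>0$ such that

$$\|g_k\|\ge\gamma\quad\text{for all }k. \tag{3.2}$$

The Zoutendijk condition is not available without Lipschitz continuity, and the next lemma takes its place. The conclusion $p_k\to0$ is classical; compare [14].

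**Lemma 3.2.** *Suppose that Assumption 3.1 holds.*

(i) *For every $\lambda>0$ we have $\sum_{k:\,\|y_k\|>\lambda}p_k<\infty$. Moreover $p_k\to0$.*

(ii) *If there is a constant $C'$ such that*

$$\frac{p_{k-1}}{p_k}\le\frac12+C'T_kp_{k-1}\ell_{k-1}\quad\text{for all large }k, \tag{3.3}$$

*then $\sum1/T_k<\infty$.*

*Proof.* (i) By (2.2), $\sum p_k\ell_k<\infty$. By uniform continuity, $\ell_k$ is bounded away from zero on the indices with $\|y_k\|>\lambda$. This proves the first statement. If $p_k>\kappa\lambda$, then $\|y_k\|>\lambda$ by (2.3). Hence only finitely many $p_k$ exceed $\kappa\lambda$, and so $p_k\to0$.

(ii) Put $m_k=\log(\Gamma/p_k)\ge0$, so that $p_{k-1}/p_k\ge1+m_k-m_{k-1}$. Dividing (3.3) by $T_k\ge T_{k-1}$ gives

$$\frac1{2T_k}+\frac{m_k}{T_k}-\frac{m_{k-1}}{T_{k-1}}\le C'p_{k-1}\ell_{k-1}.$$

Summation over $k$ completes the proof. $\square$

We record one consequence. Suppose that $p_k\|d_k\|\ge\mu>0$ for all large $k$. Then $\mu/p_k\le\Gamma+|b_k|$, and $\Gamma\le\mu/(2p_k)$ for large $k$. By (3.1) there is a constant $C$ such that

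$$\frac1{p_k}\le C\left(\frac{\|y_{k-1}\|}{p_{k-1}}+T_k\ell_{k-1}\right)\quad\text{for all large }k. \tag{3.4}$$

We treat convex functions first. The following theorem extends [6, Theorem 3.3].

**Theorem 3.3.** *Suppose that Assumption 3.1 holds and $f$ is convex. Consider the DL or the DL+ method with descent directions and the Wolfe conditions (1.3). If $\sum1/T_k=\infty$, then $f_k\to\min f$ and $g_k\to0$.*

*Proof.* We first show that $y_k\to0$. Let $(x,x')$ be an accumulation point of $(x_k,x_{k+1})$. Since $f_k$ converges and $p_k\ell_k\to0$, we have $f(x')=f(x)$ and $\nabla f(x)^T(x'-x)=0$. The convex function $z\mapsto f(z)-\nabla f(x)^Tz$ is minimized at $x$ and has the same value at $x'$. Hence $\nabla f(x')=\nabla f(x)$, and $y_k\to0$ by compactness.

Suppose that (3.2) holds. Since $a_k\rho_k\ge0$, both formulae give $a_kb_k\le\kappa\Gamma\|y_{k-1}\|$. By (2.1), $p_k\|d_k\|\ge\gamma^2/2$ for large $k$, so (3.4) holds. Multiplying it by $p_{k-1}$ and using $y_k\to0$, we obtain (3.3). This contradicts $\sum1/T_k=\infty$.

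Thus (1.7) holds, and some accumulation point of $\{x_k\}$ is a minimizer. As $f_k$ decreases, $f_k\to\min f$. Every accumulation point is therefore a minimizer, and $g_k\to0$. $\square$

We turn to general functions. The key observation is that, under (3.2), a step with a small gradient change eventually at least doubles the slope $p_k$. The slopes of all steps are then controlled by those of the steps with a large gradient change, which are summable.

**Lemma 3.4.** *Suppose that Assumption 3.1 holds. Consider any method (1.2) with descent directions and the line search (1.3)–(1.4). Suppose that (3.2) holds and that, for some $E\ge\Gamma$,*

$$|b_k|\le E\left(1+\frac{\|y_{k-1}\|}{p_{k-1}}\right)\quad\text{for all }k\ge2. \tag{3.5}$$

*Then $y_k\not\to0$, $\sum p_k<\infty$, and $\sum1/\|d_k\|<\infty$.*

*Proof.* The line search gives $|a_k|\le\bar\sigma p_{k-1}$, so (2.1) yields

$$\gamma^2\le p_k\|d_k\|+\bar\sigma p_{k-1}|b_k|. \tag{3.6}$$

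Both $\|d_k\|$ and $|b_k|$ are at most $E(2+\|y_{k-1}\|/p_{k-1})$. Using this in (3.6) at index $k+1$, we get

$$\gamma^2\le E\,(2p_k+\|y_k\|)\left(\frac{p_{k+1}}{p_k}+\bar\sigma\right).$$

Let $\lambda=\gamma^2/(3E(2+\bar\sigma))$, and choose $k_0$ such that $p_k\le\lambda$ for $k\ge k_0$. Then

$$k\ge k_0,\quad\|y_k\|\le\lambda\qquad\Longrightarrow\qquad p_{k+1}\ge2p_k. \tag{3.7}$$

Since $0<p_k\to0$, the set $J=\{k\ge k_0:\|y_k\|>\lambda\}$ must be infinite. Hence $y_k\not\to0$.

If $k\ge k_0$ and $j$ is the least element of $J$ with $j\ge k$, then (3.7) gives $p_k\le2^{k-j}p_j$. By Lemma 3.2(i),

$$\sum_{k\ge k_0}p_k\le2\sum_{j\in J}p_j<\infty .$$

Finally, insert $|b_k|\le\|d_k\|+\Gamma$ into (3.6). Once $\bar\sigma\Gamma p_{k-1}\le\gamma^2/2$, we obtain

$$\frac1{\|d_k\|}\le\frac2{\gamma^2}(p_k+\bar\sigma p_{k-1}),$$

and the right side is summable. $\square$

The corresponding step in [6] gives only $\sum1/\|d_k\|^2<\infty$. With the first power, the path of the iterates turns through a finite total angle. This leads to our main theorem.

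**Theorem 3.5.** *Suppose that Assumption 3.1 holds. Consider the DL+ method with descent directions and the line search (1.3)–(1.4), for instance the strong Wolfe line search. If*

$$\sup_k\,t_k\|s_{k-1}\|<\infty, \tag{3.8}$$

*and in particular if $\{t_k\}$ is bounded, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose that (3.2) holds, and let $E=\kappa\max\{\Gamma,\sup_kt_k\ell_{k-1}\}$. Then (3.1) gives (3.5), and (2.3)–(2.4) give $b_k\ge-E$. By Lemmas 2.1(i) and 3.4,

$$\sum_{k\ge2}\|u_k-u_{k-1}\|\le4E\sum_{k\ge2}\frac1{\|d_k\|}<\infty .$$

Choose $j$ with $\sum_{i>j}\|u_i-u_{i-1}\|\le\frac12$. Lemma 2.1(ii) shows that $\sum_{i\ge j}\ell_i\le2D$. Hence $\ell_k\to0$, and $y_k\to0$ by uniform continuity. This contradicts Lemma 3.4. $\square$

Under Assumption 3.1, a strong Wolfe step exists along every descent direction. So if DL+ is restarted whenever $g_k^Td_k\ge0$, as in the experiments of [6], it is well defined. With a constant parameter it then either reaches a stationary point or satisfies (1.7), with no further hypothesis on the run. The same holds for both parameters in (1.8), without any cap, since they satisfy $t_k\|s_{k-1}\|\le4\Gamma$. The case $t_k=0$ is the nonnegative Hestenes–Stiefel method.

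We next show what is gained when sufficient descent does hold.

**Lemma 3.6.** *Suppose that Assumption 3.1 holds. Consider the DL+ method with (1.3) and (1.5). If (3.2) holds, then $\inf_{k\ge2}T_kp_k>0$.*

*Proof.* We have $p_k\|d_k\|\ge\mu:=c\gamma^2$, so (3.4) holds. Put $w_k=1/p_k$ and $\theta_k=C\|y_{k-1}\|$. For large $k$,

$$w_k\le\theta_kw_{k-1}+CDT_k,\qquad\theta_k\le\Theta:=\max\{1,2C\Gamma\}. \tag{3.9}$$

Choose $r>0$ such that $\ell_{k-1}<r$ implies $\theta_k\le\frac12$. Let $N=\lceil2D/r\rceil$, and fix an integer $m>N$ with $\Theta^N2^{N-m}\le\frac12$. For large $k$, consider the indices $i$ with $k-m<i\le k$.

Suppose that $b_i<0$ for one of them. Then (2.4) gives $|b_i|\le\kappa DT_i$, so

$$w_i\le\|d_i\|/\mu\le(\Gamma+\kappa D)T_i/\mu.$$

Applying (3.9) at most $m$ times gives $w_k\le C_1T_k$, where $C_1=\Theta^m\big((\Gamma+\kappa D)/\mu+mCD\big)$.

Suppose instead that $b_i\ge0$ for all of them. Since $p_i\to0$, Lemma 2.1(i) gives $\|u_i-u_{i-1}\|\le2\Gamma p_i/\mu\le1/(2m)$ when $k$ is large. By Lemma 2.1(ii), $\ell_{k-m}+\dots+\ell_{k-1}\le2D$. At most $N$ of these lengths are $r$ or more, so $\prod_i\theta_i\le\frac12$. Now (3.9) gives $w_k\le\frac12w_{k-m}+C_1T_k$.

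In both cases $w_k/T_k\le\frac12w_{k-m}/T_{k-m}+C_1$. Hence $w_k/T_k$ is bounded. $\square$

**Theorem 3.7.** *Suppose that Assumption 3.1 holds. Consider the DL+ method with the Wolfe conditions (1.3) and the sufficient descent condition (1.5). If $\sum1/T_k=\infty$, then $\liminf_{k\to\infty}\|g_k\|=0$.*

*Proof.* Suppose that (3.2) holds. Keep the notation of the last proof, and let $\tau=\inf T_kp_k>0$. By (3.4), for large $k$,

$$p_{k-1}/p_k\le\theta_k+CT_kp_{k-1}\ell_{k-1}.$$

If $\ell_{k-1}<r$, then $\theta_k\le\frac12$. Otherwise $T_kp_{k-1}\ell_{k-1}\ge\tau r$, so that $\theta_k\le\Theta(\tau r)^{-1}T_kp_{k-1}\ell_{k-1}$. Thus (3.3) holds, and Lemma 3.2(ii) gives a contradiction. $\square$

## 4. Counterexamples

In this section $0<\delta<\sigma<1$ are arbitrary, the sequence $t_k\ge0$ is prescribed, and no restarts are made. A *failing run* is a run of DL+ with descent directions and $\inf\|g_k\|>0$, on a function with bounded level sets and a globally Lipschitz gradient. Each example extends to higher dimensions by adding the squares of the extra variables.

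The first example shows that the series condition in Theorems 3.3 and 3.7 is sharp for DL+.

**Proposition 4.1.** *Suppose that $\{t_k\}$ is eventually nondecreasing and $\sum1/(1+t_k)<\infty$. Then there is a failing run on a uniformly convex function in $R^2$ that satisfies the strong Wolfe conditions and (1.5) with $c=1$.*

*Proof.* Choose $K\ge2$ such that $t_k$ is positive and nondecreasing for $k\ge K$. Choose $A>0$ with $A/\sigma>\sqrt{A^2+1}$, and then $P>0$ so large that

$$A(P/\sigma-A)\ge R+2,\qquad\text{where }R=\sqrt{(A^2+1)(P^2+1)}.$$

Let $\chi(z)=\int_0^z\min\{v_+,1\}\,dv$, and define

$$f(x)=\tfrac12\|x\|^2+\chi(A\xi-\eta-R),\qquad x=(\xi,\eta).$$

Start at $x_1=(P\sigma^{1-K}-A,\,1)$, and always take the unique step with $a_{k+1}=-\sigma p_k$. By convexity $f_k-f_{k+1}\ge\sigma p_k\ell_k$, so the strong Wolfe conditions hold. Since $a_k<0$, we have $b_k\ge0$, and (2.1) gives (1.5) with $c=1$.

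On the half-line $\eta=1$, $\xi\ge P/\sigma-A$, the gradient is $(\xi+A,0)$. On the disc $\|x\|^2\le P^2+1$, we have $f=\frac12\|x\|^2$ and $\nabla f=x$. Hence $x_k=(P\sigma^{k-K}-A,1)$ and $u_k=(-1,0)$ for $k<K$, and $x_K=(P,1)$. As $f$ decreases, all later iterates lie in the disc. For $k>K$ we therefore have $y_{k-1}=s_{k-1}$, $g_k^Ty_{k-1}<0$, and $b_k=t_k|a_k|$.

Let $h_k$ be the distance from the origin to the line through $x_k$ along $u_k$. By (2.1), $h_k=b_kh_{k-1}/\|d_k\|$ for $k\ge K$. Since $h_{K-1}=1$ and $b_k>0$ for $k\ge K$, these distances are positive. Put $z_k=|a_k|/h_{k-1}$. For $k>K$,

$$\|d_k\|^2=h_{k-1}^2+(1+t_k)^2a_k^2,\qquad p_k\|d_k\|=h_{k-1}^2+(1+t_k)a_k^2 .$$

It follows that

$$z_{k+1}=\frac{\sigma p_k}{h_k}=\sigma\frac{1+(1+t_k)z_k^2}{t_kz_k}\ge\frac{2\sigma}{\sqrt{t_k}}\ge\frac{2\sigma}{\sqrt{t_{k+1}}}.$$

Thus, for $k\ge K+2$,

$$\frac{h_{k-1}^2}{h_k^2}=\Big(1+\frac1{t_k}\Big)^2+\frac1{t_k^2z_k^2}\le\Big(1+\frac1{t_k}\Big)^2+\frac1{4\sigma^2t_k}.$$

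The product of the right sides converges, so $\inf h_k>0$. Since $\|g_k\|=\|x_k\|\ge h_k$ for $k\ge K$, the run fails. $\square$

For the other two examples we prescribe the iterates first and find the function afterwards, as Powell does in [12]. Whitney's extension theorem is used for this purpose by Mascarenhas [11].

**Lemma 4.2.** *Let $(x_k,f_k,g_k)$, $k\ge2$, be a bounded sequence with $x_{k+1}\ne x_k$ and $\inf\|g_k\|>0$. Put $u_k=s_k/\ell_k$, and define $p_k$, $a_k$ and $\rho_k$ as in Section 2. Suppose that:*

(a) *$p_k>0$ and (2.2) hold for $k\ge2$, and $g_2$ is not parallel to $u_2$;*

(b) *for $k\ge3$, the vector $-g_k+b_ku_{k-1}$, with $b_k$ from (2.4), is a positive multiple of $u_k$;*

(c) *there is a constant $C$ such that, for all $i<k$,*

$$\|g_k-g_i\|\le C\|x_k-x_i\|,\qquad|f_k-f_i-g_i^T(x_k-x_i)|\le C\|x_k-x_i\|^2. \tag{4.1}$$

*Then these data are the iterates $k\ge2$ of a failing run that satisfies (1.3) and has $a_2=0$.*

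*Proof.* The vector $g_2+(\|g_2\|^2/p_2)u_2$ is nonzero and orthogonal to $g_2$. Write it as $bu_1$ with $b>0$ and $\|u_1\|=1$. Set

$$p_1=\|g_2\|^2/b,\qquad g_1=-p_1u_1,\qquad x_1=x_2-\ell_1u_1,\qquad f_1=f_2+\delta p_1\ell_1,$$

with $\ell_1$ so large that $x_1$ is at distance at least one from the other points. Then $a_2=0$, and (2.4) gives $b_2=b$. So (b) also holds for $k=2$, and (2.2) holds for $k=1$. After enlarging $C$, (4.1) holds for all $i,k\ge1$, in either order.

Whitney's theorem [13, Chapter VI, Theorem 4] states that bounded values and gradients on a closed set, which satisfy (4.1) for all pairs of points, are interpolated by a function $F$ on $R^n$ with a Lipschitz gradient. Our data extend by continuity to the closure of $\{x_k\}$, so the theorem applies. Let $\omega$ be smooth, compactly supported, and equal to one near this closure. Then $f=\omega F+(1-\omega)\|x\|^2$ is the required function. $\square$

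The next example shows that, without sufficient descent, even the slowest growth of $t_k$ can destroy convergence. The iterates move back and forth near a segment. They wait, with a very small slope, until a large $t_k$ is available to reverse them.

**Proposition 4.3.** *If $\sup t_k=\infty$, there is a failing run in $R^2$ that satisfies the strong Wolfe conditions.*

*Proof.* Let $S=\{k:t_{k+1}\le2t_k\}$. If $t_k$ is bounded on $S$, then once $t_k$ exceeds that bound it more than doubles at every step, and Proposition 4.1 applies. So assume that $t_k$ is unbounded on $S$.

Put $M=4(1+\sigma)/\sigma$ and $W=8M^2$. Let $\varphi$ be a bounded, even, Lipschitz function such that

$$\varphi(\xi)=2M+\xi\ \text{ on }[1,2],\qquad\varphi=-1\ \text{ on }[W,W+1],\qquad\varphi=M\ \text{ on }[W+2,W+3].$$

Constants in $O(\cdot)$ depend only on $\sigma$ and $\varphi$, and $\varepsilon\in(0,\frac18]$ is small in terms of these constants. Let $k_0=1$. For $j\ge1$ choose $k_j\in S$ with $k_j\ge k_{j-1}+3$ and $t_{k_j}\ge3M4^j/\varepsilon$.

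*The points.* We prescribe the first coordinate $\xi_k$ of $x_k$. Stage $j\ge1$ consists of the following indices:

- the *waiting* indices $k_{j-1}+2\le k<k_j$, along which $(-1)^j\xi_k$ increases strictly within $[1+2^{-j},\,1+\frac32\,2^{-j}]$;
- the *turning* index $k=k_j$, with $(-1)^j\xi_k=W+2+2^{-j}$;
- the *braking* index $k=k_j+1$, with $(-1)^j\xi_k=W+2^{-j}$.

Start with $x_2=(W+1,0)$, $u_2=(-1,0)$ and $g_2=(p_2,-1)$, where $p_2\in(0,1]$ is chosen below. For $k\ge3$, let $x_k$ be the point with abscissa $\xi_k$ on the ray from $x_{k-1}$ along $u_{k-1}$. Let $\nu_{k-1}$ be the upward unit normal to $u_{k-1}$, and set

$$g_k=\varphi(\xi_k)\nu_{k-1}+a_ku_{k-1},\qquad0\le a_k\le\sigma p_{k-1}.$$

Define $d_k$ by (2.1) and (2.4). If $\vartheta_k\in[0,\pi/2]$ is the angle between the lines along $u_{k-1}$ and $u_k$, then

$$\tan\vartheta_k=\frac{|\varphi(\xi_k)|}{|b_k-a_k|},\qquad p_k\|d_k\|=\varphi(\xi_k)^2-a_k(b_k-a_k). \tag{4.2}$$

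Put $e_k=a_k+p_k+\vartheta_k$. We choose the $a_k$ inductively so that $p_k>0$, the direction of travel reverses exactly at the turning indices, and

$$\sum_{k\text{ in stage }j}e_k\le\varepsilon4^{-j}. \tag{4.3}$$

All the lines then make an angle of at most $\varepsilon$ with the horizontal. Hence the next point is well defined, and $g_k=(0,\varphi(\xi_k))+O(\varepsilon)$.

*Waiting.* Take $a_k=0$. The gradient norm is at most $2$ at index $k_{j-1}+1$, and then runs through the strictly increasing values $2M+|\xi_k|$. By Lemma 2.1(iii), there is $\pi_j>0$, depending only on quantities already fixed, with the following property. If $0<p_{k_{j-1}+1}\le\pi_j$, then the sum of $e_k$ over the waiting indices of stage $j$ is at most

$$\min\left\{\frac{\varepsilon4^{-j}}3,\ \frac M{32t_{k_j}},\ \Delta_j^2\right\}. \tag{4.4}$$

Here $\Delta_j$ is the least distance between two waiting abscissae of the stage, or $1$ if there is only one. We take $p_2\le\pi_1$.

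*Turning.* For $k=k_j$ take $a_k=\sigma p_{k-1}$, so that $\rho_k=4/M$. We have $g_k^Ty_{k-1}\le-M^2+O(\varepsilon)<0$ and $\ell_{k-1}\ge W$. Hence $b_k\le-32Mt_k$, and the direction reverses. From (4.2), (4.4) and $\|d_k\|\ge|b_k-a_k|$,

$$\vartheta_k\le\frac1{32t_k},\qquad0<p_k\le\frac M{32t_k}+a_k\le\frac M{16t_k},\qquad e_k\le\frac M{8t_k}. \tag{4.5}$$

*Braking.* For $k=k_j+1$ regard $a=a_k\in[0,\sigma p_{k-1}]$ as a variable. Consider the continuous function

$$N(a)=-g_k^Td_k=1+a^2-ab_k,\qquad N(0)=1.$$

We have $g_k^Ty_{k-1}=1+M+O(\varepsilon)\ge M$. Since $k_j\in S$ and $\ell_{k-1}\le4$, (4.5) gives $t_k\ell_{k-1}a\le M/2$. At $a=\sigma p_{k-1}$ we thus get

$$ab_k=\frac4M\big(g_k^Ty_{k-1}-t_k\ell_{k-1}a\big)\ge2,$$

so $N(a)<0$ there. We can therefore choose $a$ with $0<N(a)\le\min\{\pi_{j+1},\varepsilon4^{-j}/3\}$. Then $a(b_k-a)\ge\frac12$, so the direction of travel is kept and $\vartheta_k\le2a$. Since $\|d_k\|\ge1$, we also have $0<p_k\le N(a)\le\pi_{j+1}$, as the next stage requires. Finally,

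$$e_k\le\frac{3M}{16t_{k_j}}+\frac{\varepsilon4^{-j}}3.$$

Together with (4.4), (4.5) and the choice of $k_j$, this proves (4.3).

*Interpolation.* The search lines are graphs of affine functions of $\xi$. Lines $l-1$ and $l$ meet in the strip $|\xi|\le W+3$, so they differ by $O(\vartheta_l)$ throughout it. In particular $\{x_k\}$ is bounded. Define $f_k=\delta\sum_{l\ge k}p_l\ell_l$. Then $\|g_k\|\ge1$, and the strong Wolfe conditions and parts (a) and (b) of Lemma 4.2 hold.

It remains to check (c). For $3\le i<k$ put $E_{ik}=\sum_{l=i}^ke_l$. The point $x_i$ lies on line $i-1$, and $x_k$ lies on line $k-1$. Hence $\nu_{i-1}^T(x_k-x_i)$ and $\nu_{k-1}-\nu_{i-1}$ are $O(E_{ik})$, and so

$$|f_k-f_i|+|g_i^T(x_k-x_i)|=O(E_{ik}),\qquad\|g_k-g_i\|=O(|\xi_k-\xi_i|+E_{ik}).$$

Let $i$ belong to stage $j$. If $i$ and $k$ are both waiting indices of that stage, then $E_{ik}\le|\xi_k-\xi_i|^2$ by (4.4). Otherwise $|\xi_k-\xi_i|\ge2^{-j-1}$, and (4.3) gives $E_{ik}\le\frac43\varepsilon4^{-j}\le|\xi_k-\xi_i|^2$. This proves (4.1) for $i\ge3$. It holds for $i=2$ because $x_2$ is at distance at least $\frac34$ from all later points. Lemma 4.2 completes the proof. $\square$

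The last example shows that (1.4) and (1.5) cannot both be dropped, even for a constant parameter. A gap between the Wolfe and strong Wolfe conditions is found in [10] for other conjugate gradient methods in vector optimization. Here it occurs with a single objective.

**Proposition 4.4.** *For every sequence $t_k\ge0$, there is a failing run in $R^3$ that satisfies the Wolfe conditions (1.3).*

*Proof.* By Proposition 4.3 we may assume that $\bar t=\sup t_k<\infty$. Put

$$A=2\bar t+1,\qquad G=8A,\qquad B=2G/\sqrt3,\qquad\varphi(\xi)=A(\xi-\tfrac12).$$

Let $z_j$ run periodically through the vertices of a regular hexagon with unit sides. Let $v_j=z_{j+1}-z_j$, let $n_j$ be the outer unit normal of this side in the plane of the hexagon, and let $\zeta$ be a unit normal to the plane. Then

$$v_j=\tfrac12v_{j+1}+\tfrac{\sqrt3}2n_{j+1},\qquad n_j^Tn_{j+1}=\tfrac12. \tag{4.6}$$

The six vertices and the six segments $I_j=\{z_j+\xi v_j:\frac14\le\xi\le\frac34\}$ are disjoint compact sets. So there is a smooth, compactly supported function $F$ such that

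$$F(x)=\begin{cases}G\,n_j^T(x-z_j)&\text{near }z_j,\\[2pt] \big[2G\zeta-\varphi\big(v_j^T(x-z_j)\big)n_j\big]^T(x-z_j)&\text{near }I_j.\end{cases}$$

Let $\varepsilon_j=\varepsilon2^{-j}$ and $Z_j=z_j+\varepsilon_j(n_j+\frac12\zeta)/G$. Constants in $O(\cdot)$ are independent of $j$, $\varepsilon$ and the variable $\xi$ below, and $\varepsilon>0$ is small.

We construct data such that, for every $j\ge1$, the vector $u_{2j}$ points from $x_{2j}$ to $Z_{j+1}$, and

$$\|x_{2j}-Z_j\|\le\varepsilon_j^{3/2},\qquad\|g_{2j}\|\le\tfrac32G. \tag{4.7}$$

The gradients at the even indices are defined by

$$g_{2j}=B\big[u_{2j-1}-(u_{2j-1}^Tu_{2j}+\varepsilon_j^2)u_{2j}\big], \tag{4.8}$$

so that $p_{2j}=B\varepsilon_j^2$. To start, take $x_2=Z_1$ and use $v_0$ in place of $u_1$ in (4.8). Then $g_2=Gn_1+O(\varepsilon)$, which is not parallel to $u_2$.

Suppose that $x_{2j}$, $u_{2j}$ and $g_{2j}$ are given. For $\xi\in[\frac14,\frac34]$ let

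$$x_{2j+1}=(1-\xi)x_{2j}+\xi Z_{j+1},$$

and let $g_{2j+1}$ be the projection of $\nabla F(x_{2j+1})$ onto $u_{2j}^\perp$. Since $u_{2j}=v_j+O(\varepsilon_j)$,

$$g_{2j+1}=\nabla F(x_{2j+1})+O(\varepsilon_j)=2G\zeta-\varphi(\xi)n_j+O(\varepsilon_j).$$

Define $u_{2j+1}$ by the DL+ formula. Lemma 2.1(iii) gives $u_{2j+1}=u_{2j}+O(\varepsilon_j^2)$ and $0<p_{2j+1}=O(\varepsilon_j^2)$. Put

$$x_{2j+2}=x_{2j+1}+\|Z_{j+1}-x_{2j+1}\|\,u_{2j+1}=Z_{j+1}+O(\varepsilon_j^2).$$

Let $u_{2j+2}$ point to $Z_{j+2}$, and define $g_{2j+2}$ by (4.8). By (4.6), $g_{2j+2}=Gn_{j+1}+O(\varepsilon_j)$. Thus (4.7) holds for $j+1$.

We now choose $\xi$. At $k=2j+2$,

$$g_k^Ty_{k-1}=G^2+\tfrac12G\varphi(\xi)+O(\varepsilon_j)>0,\qquad a_k=\tfrac{\sqrt3}2G+O(\varepsilon_j),\qquad\ell_{k-1}=1-\xi+O(\varepsilon_j).$$

Therefore (2.4) gives

$$b_k-B=\varphi(\xi)/\sqrt3-t_k(1-\xi)+O(\varepsilon_j).$$

The main term is at most $-1/(4\sqrt3)$ at $\xi=\frac14$ and at least $1/(4\sqrt3)$ at $\xi=\frac34$. Since $b_k$ is continuous in $\xi$, we can fix $\xi$ so that $b_k=B$. By (4.8), $-g_k+b_ku_{k-1}$ is then a positive multiple of $u_k$. This completes the induction and proves part (b) of Lemma 4.2.

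Set $f_k=F(x_k)$. The formulae for $F$ and $Z_j$, with $|\varphi(\xi)|\le G/32$, give

$$f_{2j}=\varepsilon_j+O(\varepsilon_j^{3/2}),\qquad|f_{2j+1}-(1-\tfrac\xi2)\varepsilon_j|\le\tfrac1{32}\varepsilon_j+O(\varepsilon_j^{3/2}).$$

Hence $0<f_{k+1}\le\frac{15}{16}f_k$ for all $k\ge2$. Since $p_k\ell_k=O(f_k^2)$ and $a_{k+1}\ge0$, condition (2.2) holds for small $\varepsilon$, and part (a) follows.

For $i<k$ we have

$$f_i/16\le f_i-f_k\le\sup\|\nabla F\|\,\|x_k-x_i\|.$$

So for $l=i$ and $l=k$ we get $g_l-\nabla F(x_l)=O(f_l)=O(\|x_k-x_i\|)$. As $\nabla F$ is Lipschitz continuous, (4.1) follows. Finally $\|g_k\|\ge G/2$, and Lemma 4.2 applies. $\square$

Table 4.1 collects Theorems 3.3, 3.5 and 3.7 and the three propositions. Each entry is the necessary and sufficient condition on a prescribed sequence $t_k\ge0$ for (1.7) to hold in every run of the stated kind, for every function satisfying Assumption 3.1.

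**Table 4.1.** Convergence of the DL+ method in $R^n$, $n\ge3$.

| Hypotheses | Wolfe line search | Strong Wolfe line search |
|---|---|---|
| Descent; arbitrary $t_k$ | no sequence suffices | $\sup t_k<\infty$ |
| Sufficient descent; nondecreasing $t_k$ | $\sum1/(1+t_k)=\infty$ | $\sum1/(1+t_k)=\infty$ |
| Descent and convex $f$; nondecreasing $t_k$ | $\sum1/(1+t_k)=\infty$ | $\sum1/(1+t_k)=\infty$ |

All entries except the upper left one have also been proved for $n=2$. The counterexamples have Lipschitz gradients, so assuming Lipschitz continuity changes no entry. For nonmonotone sequences in the last two rows, $\sum1/T_k=\infty$ is sufficient, but we do not claim that it is necessary.

The bounded level set cannot be replaced by a lower bound on $f$. Diao [7, Theorem 1] constructs a smooth function, bounded below and with a Lipschitz gradient, on which the Hestenes–Stiefel method takes exact steps satisfying the strong Wolfe conditions and has $\|g_k\|=1$ for all $k$. In that run $g_k^Ts_{k-1}=0$ and $g_k^Ty_{k-1}\ge0$, so it is also a run of DL+ for every choice of $t_k$.
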